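# The Regret–Cost Frontier of Reward Teaching with No-Regret Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In reward teaching, a federated bandit server alters the rewards seen by autonomous clients so that they play an unknown, globally optimal arm. Existing guarantees cover particular client algorithms and deteriorate as the gaps shrink. This work assumes only that each client has external regret at most $\rho$ against adaptive adversaries. For every fixed number $K$ of arms, it determines the entire minimax trade-off between global regret and adjustment cost, up to polylogarithmic factors, jointly in the horizon $T$, the number of clients $M$ and $\rho$. For $\rho=\tilde O(\sqrt T)$ and fixed $M$, the optimal sum of regret and cost is $\tilde\Theta(T^{5/8})$ with two arms and $\tilde\Theta(T^{(4K+1)/(6K+2)})$ with $K\ge3$ arms. UCB1 clients force $\tilde\Omega(T^{2/3})$, so in the worst case they are harder to teach than any clients in this class. The trade-off disappears exactly when $M=\tilde\Omega(T^2/\rho^3)$.

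## I. Introduction

In federated multi-armed bandits (FMAB) [2], a server wants heterogeneous clients to play the arm that is best on average. Shi, Xiong, Shen and Yang [1] proposed achieving this without changing the clients' software: the server modifies the rewards that they observe and pays for each modification. They proved logarithmic regret and cost for UCB1 and $\varepsilon$-greedy clients.

Two questions raised in [1] are central to this approach. The first is whether arbitrary no-regret clients can be taught, since a server that cannot change a client's algorithm may not know it either. The second is how regret trades against cost. The cost bounds of [1] grow as the inverse square of the global gap, while its cost lower bound comes from the easier problem with a known target. They therefore leave open how much the need to learn adds to the price of teaching.

This work answers both questions in the minimax sense, for the standard adversarial notion of no-regret learning. Its contributions are the following.

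- **A teacher for all no-regret clients.** The *Teaching-With-Margins* (TWM) algorithm needs only an upper bound on the clients' regret. It tracks how much regret each client can still afford and keeps the target only slightly better than the other arms.
- **A matching lower bound.** No server improves on TWM by more than polylogarithmic factors at any point of the regret–cost curve. The optimal exponents depend on $K$, and two arms obey a different formula from three or more.
- **A separation from UCB1.** With a known target, UCB1 is much cheaper to steer than a worst-case $\sqrt T$-regret client. With an unknown target and worst-case gaps, this order is reversed.

## II. Related Works

**Reward teaching.** The model, the use of successive elimination, and the device of constant rewards during exploration come from [1]. That paper treats a client's accumulated history through algorithm-specific warm-start analyses.

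**Reward poisoning.** Attacks on stochastic bandits [3]–[5] promote one target chosen in advance. Placing the other arms a margin below the target's estimated mean is an idea from [3], [4]. Ma and Zhou [6] show that a known target whose rewards are bounded away from zero can be forced on every adversarial learner with regret $\rho$ at cost $\Theta(\rho)$. The final phase of TWM is their attack. The new difficulty is that the server must first lead each client through many temporary targets.

**Steering with payments.** Zhang et al. [7] steer no-regret players in known games. For unknown games, Zhang, Lin, Chen and Sandholm [8] identify accumulated negative regret as an obstacle. They bypass it with signals, on each of which the agents must have no regret, and obtain a cumulative loss of order $T^{3/4}$. Scheid et al. [9] obtain the same order by assuming a regret bound on every batch. Their objectives differ from ours, and neither assumption is made here.

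**Tools.** The doubly exponential epoch grid is from bandits with few switches or batches [10], [11]. Starting an epoch with the previous epoch's last arm is from [12]. The clients in the lower bound borrow the test-and-switch structure of [13], the spending of banked reward in [14], and fixed-point forecasts in the spirit of [15].

## III. Problem Formulation

### A. Reward Teaching and Its Objectives

There are $K\ge2$ arms and $M$ clients. The local rewards $X_{k,m}(t)\in[0,1]$ are independent, and identically distributed over time, with unknown means $\mu_{k,m}\ge\mu_0$. Here $\mu_0\in(0,1/4]$ is a known constant; [1] similarly needs the optimal arm's local means to be positive. The global means are $\nu_k=\frac1M\sum_m\mu_{k,m}$, and $\Delta_k=\max_{k'}\nu_{k'}-\nu_k$.

In round $t$, client $m$ pulls an arm $\pi_m(t)$. The server sees all actions and their rewards. It then displays $X_{\pi_m(t),m}(t)+\sigma_m(t)\in[0,1]$ to client $m$, who sees nothing else. The global regret and the cost are
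$$R_F=\mathbb E\sum_{m\le M}\sum_{t\le T}\Delta_{\pi_m(t)},\qquad C_F=\mathbb E\sum_{m\le M}\sum_{t\le T}|\sigma_m(t)|.$$
Let $N_{k,m}(t)$ count client $m$'s pulls of arm $k$ by time $t$.

### B. Client Strategies

**Definition 1.** A bandit algorithm is *$\rho$-no-regret* if, whenever the vectors $y(t)\in[0,1]^K$ are randomized functions of its earlier actions,
$$\mathbb P\Big(\max_k\sum_{t\le T}\big(y_k(t)-y_{\pi(t)}(t)\big)>\rho\Big)\le T^{-2}.$$

For example, against such adversaries EXP3.P has regret $O(\sqrt{KT\log(K/\delta)})$ with probability $1-\delta$ [16, Ch. 3]. Clients may run different algorithms. The server knows $T$ and $\rho$, but not the algorithms.

Throughout, $K$ and $\mu_0$ are fixed, $T$ is sufficiently large in terms of them, and $L=\log T$. A per-client regret budget is denoted by $r$. We assume
$$2\le M\le T,\qquad \sqrt T\,L\le\rho\le T/L^2,\qquad \rho\le r\le T.$$
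Asymptotic notation is uniform in $M,\rho,r$, and a tilde hides factors $L^{O(K)}$.

## IV. The Coupling of Learning and Teaching

**Bandit learning.** A gap of $r/n$ must be detected before each client has spent $n$ pulls. This takes about $n^2/(Mr^2)$ samples per client. The relevant sample sizes are therefore
$$n_0=T,\qquad n_{j+1}=n_j^2/(Mr^2).$$
They satisfy $n_{j+1}\le n_j/L^2$, and only $O(\log L)$ of them exceed $1$.

**Target teaching.** Suppose a client can still afford regret $s$ against the target. If the target leads by $\varepsilon$, the client may deviate $s/\varepsilon$ times, so a cost budget $B$ calls for $\varepsilon\approx s/B$. After following the target for $n$ rounds, the client can afford regret $sn/B$ against every other arm. Each long lesson thus multiplies the client's allowance for the next one.

**The frontier.** For $B>0$, put
$$x_j=\max\{1,n_j/B\},\qquad P=\prod_{j\ge1}x_j.$$
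Let $\Gamma(r)$ be the least $B$ such that
$$\begin{cases}\rho P\le B,&K=2,\\[2pt] \rho x_1P^{K-1}\le B\ \text{ and }\ \rho x_1P^{K-2}\le r,&K\ge3.\end{cases}\tag{1}$$
Then $\rho\le\Gamma(r)\le\max\{\rho,n_1\}\le T/L^2$. The second condition for $K\ge3$ arises because a client can spend its allowance on a globally poor arm. With two arms, one factor $x_1$ is saved because a client returns to its locally better arm without being paid.

**Theorem 2 (Regret–cost frontier).**

(a) On every instance and for all $\rho$-no-regret clients, TWM achieves
$$R_F=\tilde O(Mr),\qquad C_F=\tilde O(M\Gamma(r)).$$

(b) No server guarantees both $R_F\le Mr/L^5$ and $C_F\le M\Gamma(r)/L^5$ on all instances and for all $\rho$-no-regret clients.

The restriction $r\ge\rho$ loses nothing. Clients that play uniformly for $\lfloor\rho/2\rfloor$ rounds and then run EXP3.P force $R_F=\Omega(M\rho)$.

**Corollary 3 (Total loss).** Let $\kappa=1$ if $K=2$, and $\kappa=K$ otherwise. The minimax value of $(R_F+C_F)/M$ is $\tilde\Theta(r_*)$, where
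$$r_*=\max\Big\{\rho,\ \big(\rho\,(T^2/M)^{\kappa}\big)^{1/(3\kappa+1)}\Big\}.$$

In particular, the known-target loss $\tilde O(M\rho)$ is attainable if and only if $M=\tilde\Omega(T^2/\rho^3)$.

**Proposition 4 (UCB1 clients).** Suppose $n_1\ge L$ and all clients run UCB1. A server that guarantees $R_F\le Mr/L^5$ on every instance has $C_F\ge Mn_1=T^2/r^2$ on some instance.

For fixed $M$ and $\rho=\sqrt T L$, the resulting exponents of $T$ in $R_F+C_F$ are as follows.

| Clients | $K=2$ | $K=3$ | $K\ge3$ |
|---|---|---|---|
| All $\rho$-no-regret algorithms | $5/8$ | $13/20$ | $\frac23-\frac1{18K+6}$ |
| UCB1 | $\ge2/3$ | $\ge2/3$ | $\ge2/3$ |

In this regime, regret $\tilde O(\sqrt T)$ requires cost $T^{1-o(1)}$. Indeed, (1) gives $\Gamma^{j+1}\ge\rho\,n_1\cdots n_j$ for every $j$, and each fixed $n_j$ is then $T^{1-o(1)}$.

## V. TWM: Algorithm Design

Set $B=\Gamma(r)$. Let $\ell_1<\dots<\ell_\Psi$ be the distinct elements of $\{\rho,B\}\cup\{n_j:j\ge1,\ n_j>\rho\}$, so that $\Psi=O(\log L)$. Epoch $\psi$ has *size* $\ell_\psi$. It is *short* if $\ell_\psi\le B$ and *long* otherwise. Put
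$$S=2\cdot9^{K\Psi},\qquad\lambda=8S/\mu_0,\qquad F_\psi=\lceil\lambda\ell_\psi\rceil,\qquad \mathrm{CB}(\psi)=\sqrt{2L/(MF_\psi)}.$$
Both $S$ and $\lambda$ are $\tilde O(1)$.

The server keeps a *ledger* $s_{k,m}$, which bounds the regret that client $m$ can still afford against arm $k$. After the epoch of size $B$, it also stores $\tilde\mu_{k,m}$, the mean of the first $\lceil\lambda B\rceil$ true rewards of each active arm $k$ at client $m$.

**Algorithm 1 (TWM).** Start with all arms active and $s_{k,m}=2\rho$. Run steps 1–4 for $\psi=1,\dots,\Psi$, as long as at least two arms are active.

1. Give each client one block of $2F_\psi$ rounds for each active arm, called the block's *target*. After a long epoch, start with that client's previous target if it is still active.
2. In a block with target $k$ for client $m$, set $\varepsilon=s_{k,m}/(\lambda\min\{\ell_\psi,B\})$ and display $0$ on inactive arms.
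   - In a short epoch, display $1$ on $k$ and $1-\varepsilon$ on the other active arms.
   - In a long epoch, leave $k$ unmodified and display $\tilde\mu_{k,m}-3\varepsilon/2$ on the other active arms.
3. After the block, add $8\lambda\ell_\psi\varepsilon$ to $s_{k',m}$ for every $k'\ne k$.
4. After the epoch, let $\hat\nu_k$ average the first $F_\psi$ true rewards of arm $k$ from all clients. Deactivate the arms that are more than $2\mathrm{CB}(\psi)$ below the best active estimate.
5. In the remaining rounds (the *final phase*), the target is the active arm $k_\ddagger$ with the largest estimate. Leave it unmodified and display $0$ on all other arms.

The schedule is cut off at time $T$. Displays are clipped to $[0,1]$, and the server stops adjusting if a required sample is missing. Neither safeguard is used on the good event of Lemma 6.

**Two arms.** If $K=2$ and a long epoch is reached, three changes are made for each client $m$. Let $k^+$ be the arm with the larger $\tilde\mu_{k,m}$, and $k^-$ the other arm. Put
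$$\tilde\gamma=\tilde\mu_{k^+,m}-\tilde\mu_{k^-,m},\qquad h=B/n_1,\qquad z=\min\{1,\,4\max\{\tilde\gamma,h\}/\mu_0\}.$$

- Order the first long epoch so that the last block of epoch $\Psi$ will have target $k^-$. This is possible because the order reverses from one long epoch to the next.
- In that *special block*, leave $k^-$ unmodified and multiply the rewards of $k^+$ by $1-z$. Then add $8\lambda n_1z$ to $s_{k^+,m}$.
- If the special block was run, $k_\ddagger=k^+$ and $\tilde\gamma\ge2h$, make no adjustments in the final phase.

## VI. TWM: Theoretical Analysis

Two lemmas yield Theorem 2(a). All three proofs are in Appendix A.

**Lemma 5 (Ledger growth).** Before the first long epoch, all ledger entries are at most $S\rho$. Suppose $A$ arms are active in that epoch. Then all entries are at most $S\rho P^{A-1}$ until the last update of epoch $\Psi$. For $K\ge3$, they are at most $S\rho x_1P^{A-1}$ after that update.

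For a given client, let $\bar y_k(t)$ be the conditional mean, given the past, of the reward that TWM would display on arm $k$.

**Lemma 6 (Compliance).** With probability at least $1-2/T$, the following hold.

(i) Every estimate $\hat\nu_k$ in epoch $\psi$ is within $\mathrm{CB}(\psi)$ of $\nu_k$.

(ii) Over any block or final phase with target $k$, the sum $\sum_t(\bar y_k(t)-\bar y_{\pi_m(t)}(t))$ is at most the value of $s_{k,m}$ at its start.

(iii) Every completed block of epoch $\psi$ contains at least $F_\psi$ pulls of its target. Every block costs at most $4\lambda B$ per client.

## VII. A Matching Lower Bound

Fix a server, put $B=\Gamma(r)$, and let $J$ be the number of $j\ge1$ with $n_j>B$. By continuity, an inequality in (1) is tight.

- **Case I:** the inequality with right side $B$ is tight. Put $\mathcal A=[K]$ and $D=B/2$.
- **Case II:** otherwise. Then $K\ge3$ and $r=\rho x_1P^{K-2}\le B$. Put $\mathcal A=[K]\setminus\{1\}$ and $D=r/2$.

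Let $\rho_0=\rho/2$. Let $\kappa'=1$ if $K=2$, and $\kappa'=|\mathcal A|$ otherwise. In both cases,
$$D=\rho_0\,x_1^{\kappa'}\prod_{j\ge2}x_j^{|\mathcal A|-1}\le B.\tag{2}$$
The proofs for this section are in Appendix B.

### A. Hard Instances

Let $H=\lfloor M/2\rfloor$, $g=1/(16K)$ and $b_k=5/8-4gk$. All rewards are Bernoulli.

- Clients $m\le H$ have means $\theta_{k,m}$ in the *box* $|\theta_{k,m}-b_k|\le g/2$. Their means are separated by at least $3g$, and arm 1 is locally best.
- The next $H$ clients have means $1-b_k$. In Case II, their mean on arm 1 is lowered by $1/8$.
- If $M$ is odd, the last client has all means $1/2$.

With $Z_k=\sum_{m\le H}(\theta_{k,m}-b_k)$, we have $\nu_k=1/2+Z_k/M$ for $k\in\mathcal A$. In Case II, arm 1 is globally worse than every other arm by at least $(H/M)(1/8-g)\ge1/30$.

Let $Q$ be the law of independent $\theta_{k,m}\sim\mathcal N(b_k,L^{-2})$, restricted to the box without renormalization. Define
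$$d_j=L^{-2}\sqrt{M/n_j}=\frac{Mr}{L^2n_{j-1}},\qquad d=d_1/6,$$
$$U_i=\{\theta:\ Z_i\in[2d,3d],\ Z_k\in[0,d]\text{ for }k\ne i\}.$$
Let $U=U_2$ if $K=2$, and $U=U_2\cup U_3$ otherwise. The *Gaussian prior* is $Q(\cdot\mid U)$, and it is used when $J\ge1$. When $J=0$, we use the *point prior* $\theta_{k,m}=b_k+\frac g2\mathbb 1\{k=2\}$.

Under either prior, write $i$ for the globally optimal arm, so that $i\ne1$. Put $t_0=\lfloor T/2\rfloor$ and $t_j=\lceil Ln_j\rceil$ for $j\ge1$.

**Lemma 7 (Necessary samples).** Fix any client algorithms for which the server guarantees $R_F\le Mr/L^5$ on every instance. Draw $\theta$ from either prior and, independently, $m$ uniformly from $[H]$.

(a) With probability $1-o(1)$, client $m$ pulls arms other than $i$ at most $T/8$ times.

Under the Gaussian prior with $n_1\ge L$, the following also hold.

(b) For $k\in\mathcal A$ and $j\ge1$ with $n_j\ge L$, we have $\mathbb P(N_{k,m}(t_{j-1})<6t_j)=O(1/L)$.

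(c) If $K\ge3$, then with probability at least $1/12-o(1)$, arm $i$ is the first of arms $2,3$ to reach $3t_1$ pulls at client $m$.

### B. Hard Clients

Clients $m>H$ run EXP3.P. Each client $m\le H$ runs the following algorithm, in which the index $m$ is suppressed.

The client replaces each displayed reward by a Bernoulli variable $Y(t)$ with that mean. Its *history* consists of its past forecasts, actions and bits $Y$. In round $t$, a randomized *forecasting rule* maps the history to a forecast $p(t)\in\{0,1/T,\dots,1\}^K$.

The *leader* $k_t$ maximizes $p(t)$, and $\varepsilon_t$ is its lead over the runner-up. For each arm $a$, let
$$\delta_a(t)=p_{k_t}(t)-p_a(t),\qquad W_a(t)=\rho_0+\sum_{\tau<t}\delta_a(\tau).$$
The client draws its arm from a distribution $q(t)$ built as follows.

1. **Exploration.** Give each $a\ne k_t$ mass $c_0LT/W_a(t)^2$, where $c_0=2\cdot10^4$.
2. **Probe.** If $\varepsilon_t\le g\min\{W_{k_t}(t),B\}/B$ and fewer than $B$ probes have occurred, add mass $1/8$ to the runner-up.
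3. **Detour.** If $k_t\ne1$, $W_{k_t}(t)\ge D$, and the total detour mass so far is below $D/8$, add mass $\varepsilon_t/8$ to arm 1.
4. Give the remaining mass, which is at least $1/2$, to $k_t$.

The client also maintains
$$V_a(t)=\sum_{\tau\le t}\Big[\frac{\mathbb 1\{\pi(\tau)=a\}\,(Y(\tau)-p_a(\tau))}{q_a(\tau)}+\langle q(\tau),p(\tau)\rangle-Y(\tau)\Big].$$
If $V_a(t)>W_a(t)/4$ for some $a$, it raises an *alarm*. It then runs a fresh copy of EXP3.P with $\delta=T^{-3}$ for the remaining rounds.

**Lemma 8 (No regret).** For every forecasting rule, this client is $\rho$-no-regret.

**Lemma 9 (Accurate forecasts).** For every server and every prior on the box, there are forecasting rules with the following properties under that prior. Each client raises an alarm with probability at most $T^{-2}$. The expected cost spent on it is at least $g/8$ times its expected number of probes, and at least $g$ times its expected total detour mass.

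To avoid paying for probes, the server must keep the leader well ahead. The samples required by Lemma 7 then push $W_i$ up to $D$, and the resulting detours exceed one of the server's two budgets.

## VIII. Conclusions

For clients with bounded adversarial regret, the frontier of reward teaching is given by (1), and TWM attains it up to polylogarithmic factors. The lower bound concerns the worst clients in this class, chosen after the server's protocol is fixed. A particular known algorithm may be cheaper to teach. The upper bound does not cover algorithms with only stochastic guarantees, such as UCB1 and Thompson sampling. Unknown $\rho$ and growing $K$ remain open.

## Appendix A. TWM: Performance Analysis

### A. Proof of Lemma 5

Fix a client. After $e$ blocks, put $u_k=s_{k,m}/(2\rho\,9^e)$, so that $s_{k,m}\le S\rho u_k$.

Consider a non-special block with target $k$, and let $x=\max\{1,\ell_\psi/B\}$. It adds $8xs_{k,m}$ to the other entries. Hence it does not increase $u_k$, and it leaves each other $u_{k'}$ at most $\max\{u_{k'},xu_k\}$. In particular, all $u_k\le1$ during short epochs.

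Let the long epochs have sizes $n_J<\dots<n_1$. Put $\Pi_j=\prod_{j'\ge j}x_{j'}^{A-1}$, so that $\Pi_{J+1}=1$ and $\Pi_1=P^{A-1}$. We claim that in the epoch of size $n_j$, all $u_k\le\Pi_j$ before the last block. If that block is not special, it follows that afterwards all $u_k\le x_j\Pi_j$, while its target still has $u\le\Pi_j$.

Argue by induction from $j=J$ downward. At the start of the epoch, all $u_k\le x_j\Pi_{j+1}$, because $x_{j+1}\le x_j$. One of two cases holds.

- The first target has $u\le\Pi_{j+1}$. After $e\ge1$ blocks of the epoch, all $u_k\le x_j^e\Pi_{j+1}$. At most $A-1$ blocks precede the last.
- The previous target was deactivated. After $e$ blocks, all $u_k\le x_j^{e+1}\Pi_{j+1}$. At most $A-2$ blocks precede the last.

Both cases give the claim. Since $x_j\Pi_j\le\Pi_1$ for $j\ge2$, the lemma follows. ∎

### B. Proof of Lemma 6

From one client's viewpoint, the rest of the system is an adversary as in Definition 1. The regret bound holds at all times simultaneously, because it also applies to the adversary that displays only zeros once the regret exceeds $\rho$. Azuma's inequality with deviation $\rho\ge\sqrt TL$ then gives, for all $k,m,t$,
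$$\sum_{\tau\le t}\big(\bar y_k(\tau)-\bar y_{\pi_m(\tau)}(\tau)\big)\le2\rho.\tag{3}$$

List the rewards of each arm and client as an i.i.d. sequence in order of pulls. Hoeffding's inequality gives (i), and also $|\tilde\mu_{k,m}-\mu_{k,m}|\le\sqrt{2L/(\lambda B)}$. The total failure probability is at most
$$MT^{-2}+MKe^{-L^2/8}+2K(\Psi+M)T^{-4}\le2/T.$$
If a long epoch is reached, then $\lambda B\le T$, and so
$$|\tilde\mu_{k,m}-\mu_{k,m}|\le\rho/(\lambda B).\tag{4}$$

We show by induction over blocks that, for every active arm $k$, at the start of each block and of the final phase,
$$\sum_{\text{past }\tau}\big(\bar y_{\pi_m(\tau)}(\tau)-\bar y_k(\tau)\big)\le s_{k,m}-2\rho.\tag{5}$$
Together, (3) and (5) imply (ii).

*Ordinary blocks.* Lemma 5 and (1) give $\varepsilon\le S/\lambda=\mu_0/8$. In a long epoch, the error in (4) is at most $\varepsilon/2$. Thus the target leads each other active arm by an amount in $[\varepsilon,2\varepsilon]$, and each inactive arm by at least $\mu_0$.

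By (ii), there are at most $\lambda\min\{\ell_\psi,B\}\le F_\psi$ non-target pulls. The block has at most $4\lambda\ell_\psi$ rounds, and in a long epoch only non-target pulls are adjusted. This proves (iii). The left side of (5) does not increase for the target, and increases by at most $8\lambda\ell_\psi\varepsilon$ for the other active arms. So (5) is preserved.

*The special block.* Let $\gamma=\mu_{k^+,m}-\mu_{k^-,m}$. By (1), $\rho/B\le h$, so (4) gives $|\gamma-\tilde\gamma|\le h$. The target's lead is $z\mu_{k^+,m}-\gamma$. If $z=1$, this equals $\mu_{k^-,m}$. If $z<1$, then $-z\le\gamma\le z\mu_0/2$. In either case, the lead lies in $[z\mu_0/2,2z]$.

Since $s_{k^-,m}\le SB$ and $z\ge h$, arm $k^+$ is pulled at most $\lambda B/(4z)\le\lambda n_1$ times. Each such pull costs at most $z$. This proves (iii), and the ledger update again preserves (5). ∎

### C. Proof of Theorem 2(a)

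The failure event of Lemma 6 contributes $O(M)$ to regret and cost. Work on its complement.

Put $\ell_{\Psi+1}=T$. For $\psi\le\Psi$, choose $j\ge0$ with $n_{j+1}\le\ell_\psi<n_j$. Then
$$\ell_{\psi+1}\le n_j=r\sqrt{Mn_{j+1}}\le r\sqrt{M\ell_\psi}.$$
An optimal arm is never deactivated, and any arm surviving epoch $\psi$ has
$$\Delta_k\le4\mathrm{CB}(\psi)=\tilde O(r/\ell_{\psi+1}).\tag{6}$$
Also $\ell_1\le r$. Therefore pulls of active arms contribute regret $\tilde O(r)$ per client and block. The same holds for pulls of $k_\ddagger$ in the final phase.

*Three or more arms.* Let $\bar s$ be the largest ledger entry. Lemma 5 and (1) give $\bar s\le SB$. By Lemma 6(ii), each block has at most $\bar s/\mu_0$ pulls of inactive arms, and the final phase has at most $\bar s/\mu_0$ non-target pulls. With Lemma 6(iii), the cost per client is $\tilde O(B)$.

It remains to bound the regret of these pulls. If all $K$ arms enter a long epoch, every gap is $\tilde O(r/B)$ by (6). Otherwise, Lemma 5 and the second inequality in (1) give $\bar s\le Sr$. Either way, the regret is $\tilde O(r)$ per client.

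*Two arms.* Blocks contain no inactive arms. If no long epoch is reached, the ledger is at most $S\rho$ and the result follows. Otherwise both gaps are $\tilde O(r/B)$, and the preceding argument works whenever $s_{k_\ddagger,m}=\tilde O(B)$ and the final phase is as in step 5.

By Lemma 5, this can fail only if the special block was run and $k_\ddagger=k^+$. Then $s_{k^+,m}\le SB+8\lambda n_1z$. If $\tilde\gamma<2h$, this is still $\tilde O(B)$.

If $\tilde\gamma\ge2h$, the final phase is free, $\gamma\ge\tilde\gamma/2\ge h$, and $z\le8\gamma/\mu_0$. Lemma 6(ii) bounds the pulls of $k^-$ by $s_{k^+,m}/\gamma=\tilde O(n_1)$. Since $k^-$ entered the epoch of size $n_1$, its gap is $\tilde O(r/n_1)$. The regret is again $\tilde O(r)$. ∎

## Appendix B. Lower Bounds

### A. A Change of Measure

The server may choose adaptively which clients to sample, so the alternative instance must be allowed to depend on the data. Fix the server and the clients. The *transcript* lists all actions, observed true rewards and adjustments. Write $Q$ also for the joint measure of $\theta$ and the transcript.

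**Lemma 10.** Let $\tau\le T$ be a stopping time. Let an event $E$ and a vector $v\in\mathbb R^{K\times H}$ be determined by the transcript up to $\tau$. Let $G,G'$ be fixed Borel sets. Suppose that on $E$ we have $G+v\subseteq G'$ and
$$\sum_{k,m}v_{k,m}^2\big(16N_{k,m}(\tau)+L^2\big)\le\beta:=L^{-3/2}.$$
Then $Q(E,\theta\in G)\le2Q(E,\theta\in G')+T^{-\omega(1)}$.

*Proof.* Let $f(\theta,\xi)$ be the joint density of $\theta$ and the stopped transcript $\xi$, with respect to Lebesgue measure times the transcript law at the center of the box. As a function of $\theta$ in the box, it is proportional to a Gaussian density times Bernoulli likelihoods. All coordinates lie in $[1/4,3/4]$. So the Hessian of $\log f$ is diagonal, with entries at least $-(16N_{k,m}(\tau)+L^2)$.

Discard those $\theta$ with some $|\theta_{k,m}-b_k|>g/4$; they have measure $T^{-\omega(1)}$. For $|u|\le1/(2\beta)$, we have $|uv_{k,m}|\le L^{-1/4}\le g/4$, so $\theta+uv$ remains in the box. Hence, on $E$,
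$$\phi(u):=\log\frac{f(\theta+uv,\xi)}{f(\theta,\xi)}\ \ge\ u\phi'(0)-\beta u^2/2.$$

For each fixed $\xi$, Lebesgue measure is invariant under translation by $uv$. Thus the $Q$-integral of $e^{\phi(u)}$ over the retained part of $E$ is at most $1$. Take $u=-1/(2\beta)$. The set where $\phi'(0)\le-1/2$ then has measure at most $e^{-1/(8\beta)}=T^{-\omega(1)}$.

Elsewhere $\phi(1)\ge-\log2$, that is, $f(\theta,\xi)\le2f(\theta+v,\xi)$. Integrate over $E$ and the retained $\theta\in G$, and translate once more. ∎

### B. Proof of Lemma 7

(a) Under either prior, every arm other than $i$ has gap at least $r/(6L^2T)$. A random client $m\le H$ therefore makes $O(T/L^3)$ such pulls in expectation. Apply Markov's inequality.

For the other parts, note that before restriction to the box the $Z_k$ are independent $\mathcal N(0,H/L^2)$, and $d=o(\sqrt H/L)$. Their joint density on $U$ is thus within a factor $1+o(1)$ of its maximum. Restriction removes only $T^{-\omega(1)}$ mass. It follows that $Q(U)\ge T^{-K}$, and that every translate $U'$ of $U$ has $Q(U')\le2Q(U)$.

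(b) Let $E$ be the event that at least $H/L$ of the first $H$ clients have $N_{k,m}(t_{j-1})<6t_j$. On $E$, let $v$ raise $Z_k$ by $d_j$, spread evenly over the first $\lceil H/L\rceil$ such clients. With $\tau=t_{j-1}$, the sum in Lemma 10 is $O(d_j^2t_jL/H)=O(L^{-2})$.

Let $U'$ be $U$ with $Z_k$ shifted by $d_j$. For $\theta\in U'$ in the box, arm $k$ leads all other arms globally by at least $d_j/(2M)$. On $E$, each selected client pulls other arms at least $t_{j-1}-6t_j\ge n_{j-1}/4$ times. Hence
$$\frac{Mr}{L^5}\ge\mathbb P_\theta(E)\cdot\frac HL\cdot\frac{n_{j-1}}4\cdot\frac{d_j}{2M}=\mathbb P_\theta(E)\,\frac{Hr}{8L^3}.$$
So $\mathbb P_\theta(E)\le24/L^2$ on $U'$, and Lemma 10 gives $\mathbb P(E)=O(L^{-2})$ under the prior. A random client is undersampled with probability at most $1/L+\mathbb P(E)$.

(c) Say that a client $m\le H$ has *crossed* once one of arms $2,3$ has reached $3t_1$ pulls. Let $\tau$ be the first time at which at least $H/2$ clients have crossed, or $T$ if there is no such time. By (b) and Markov's inequality, such a time exists with probability $1-o(1)$. Let $\hat\imath\in\{2,3\}$ be the arm through which most of these clients crossed, with ties resolved in favor of $2$.

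More than $H/2$ clients had not crossed at time $\tau-1$. At time $\tau$, each of them has at most $3t_1$ pulls of each of arms $2,3$. Spread evenly over them a shift of $-2d$ in $Z_2$ and $+2d$ in $Z_3$. This maps $U_2$ into $U_3$, and the sum in Lemma 10 is $O(d^2t_1/H)=O(L^{-3})$. Therefore
$$\mathbb P(\hat\imath=3,\,i=2)\le2\,\mathbb P(\hat\imath=3,\,i=3)+o(1).$$
The symmetric inequality also holds, so $\mathbb P(\hat\imath=i)\ge1/3-o(1)$. With probability $1-o(1)$, at least $H/4$ clients crossed through $\hat\imath$. This gives (c). ∎

### C. Proof of Lemma 8

All sums below stop at the alarm. Since $W_a\le2T$, every arm satisfies
$$\frac1{q_a(t)}\le\frac{W_a(t)^2}{c_0LT}\le\frac{2W_a(t)}{c_0L}.\tag{7}$$

*A concentration bound.* Freedman's inequality [17] states that a martingale with increments bounded by $c$ and total conditional variance at most $v$ ever exceeds $x$ with probability at most $\exp(-x^2/(2v+2cx))$.

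Let $\zeta_t$ be martingale differences whose absolute values and conditional variances are at most $10/q_a(t)$. For each $w=2^e\rho_0\le4T$ with $e\ge0$, stop when $W_a$ exceeds $w$. By (7), we may take $x=w/12$, $v=10w^2/(c_0L)$ and $c=20w/(c_0L)$, which gives probability at most $T^{-5}$. A union bound over $w$ shows that, with probability at least $1-T^{-3}$,
$$\sum_{\tau\le t}\zeta_\tau\le W_a(t)/6\quad\text{for all }t.\tag{8}$$

*Regret under the forecasts.* As $W_a(t+1)\le2W_a(t)$, telescoping gives $\sum_t\delta_a(t)/W_a(t)^2\le2/\rho_0$. Thus exploration contributes at most
$$2Kc_0LT/\rho_0\le\rho_0/16\tag{9}$$
to $\sum_\tau\langle q(\tau),\delta(\tau)\rangle$.

Fix $a$ and $t$, and write $W=W_a(t+1)$. In a round where $a$ is not the leader, a probe and a detour together contribute at most $\varepsilon_\tau/4\le\delta_a(\tau)/4$. These rounds contribute at most $W/4$ in total.

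In rounds where $a$ leads, probes contribute at most $(B+1)gW/(8B)\le W/128$. Detours occur in such rounds only if $W\ge D$, and then contribute at most $(D+1)/8\le W/7$. Since $\frac1{16}+\frac14+\frac1{128}+\frac17<\frac12$,
$$\sum_{\tau\le t}\big(p_a-\langle q,p\rangle\big)=\sum_{\tau\le t}\langle q,\delta\rangle-(W-\rho_0)\le\rho_0-W/2.\tag{10}$$

*True regret.* Against any adversary, the regret relative to $a$ equals the left side of (10), plus $V_a(t)$, plus the sum of
$$\zeta_\tau=(y_a-p_a)-\frac{\mathbb 1\{\pi=a\}(Y-p_a)}{q_a}+(Y-y_\pi).$$
Given the past, $y(\tau)$ and $p(\tau)$, these terms have mean zero and meet the hypotheses of (8).

Up to and including the alarm round, (7) gives $V_a(t)\le W_a(t)/4+2/q_a(t)\le W/3$. So the regret is at most $\rho_0-W/2+W/3+W/6=\rho_0$. Afterwards, EXP3.P adds $O(\sqrt{KTL})\le\rho/2$. The total failure probability is at most $(K+1)T^{-3}\le T^{-2}$. ∎

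### D. Proof of Lemma 9

Let $y^m(t)$ list the rewards that the server would display to client $m$ for each of its possible actions, with everything else held fixed. We construct forecasts, round by round, that are within $1/(2T)$ in each coordinate of the conditional mean of $y^m(t)$ given the client's history.

This vector may depend on the other clients' current actions, so the forecasts must be chosen together. Form a finite game with one player for each pair of a client $m\le H$ and a history of positive probability. The player chooses a grid point $p$. Its loss is the conditional expectation of $\|p-y^m(t)\|^2$ given that history.

Use a mixed Nash equilibrium as the forecasting rules for round $t$, and use arbitrary forecasts on histories of probability zero. A client's own current forecast does not affect $y^m(t)$. Hence every forecast in its support is a grid point nearest to the conditional mean, as required.

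Given the history and the current forecast, each increment of $V_a$ now has mean at most $1/T$. Apply (8) to the centered increments. With probability at least $1-KT^{-3}$, we get $V_a(t)\le W_a(t)/6+1\le W_a(t)/4$ for all $a,t$, and no alarm occurs.

Under the same conditioning, let $\bar\theta_a$ be the mean of $X_{a,m}(t)$, so that $|\bar\theta_a-b_a|\le g/2$. By Jensen's inequality, the expected cost of the round is at least
$$\sum_a q_a\max\{0,\ |p_a-\bar\theta_a|-1/(2T)\}.$$
In a probe, the leader and the runner-up have forecasts within $g$ and true means at least $3g$ apart. Their two errors $|p_a-\bar\theta_a|$ sum to at least $2g$, and both arms have mass at least $1/8$. The expected cost is therefore at least $g/8$.

In a detour, $p_1\le p_{k_t}$ while $\bar\theta_1\ge\bar\theta_{k_t}+3g$. The same reasoning gives expected cost at least $g\varepsilon_t/8$. ∎

### E. Proof of Theorem 2(b)

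Suppose the server has both guarantees. Use the prior of Section VII-A and the clients of Lemma 9, which are admissible by Lemma 8. Draw $m$ uniformly from $[H]$.

*Step 1: a good realization exists.* By Lemma 9 and Markov's inequality, client $m$ reaches $B$ probes with probability $O(L^{-5})$. Its detour mass reaches $D/8$ with probability $O(L^{-5})$ as well. In Case I, this follows from the cost guarantee. In Case II, it follows from the regret guarantee and $\Delta_1\ge1/30$.

Until an alarm occurs or the probe budget is exhausted, every non-probe round satisfies
$$\varepsilon_t>g\min\{W_{k_t}(t),B\}/B\ge g\rho_0/B.\tag{11}$$
Call a pull *regular* if it is a pull of the leader in a non-probe round. By (9) and (11), the exploration mass in non-probe rounds totals at most $B/(16g)$. Adding probes and detours, the expected number of irregular pulls in this period is $O(B)$.

There are $O(\log L)$ pairs $(k,j)$ with $j\le J$. So with positive probability, all of the following hold for client $m$:

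- There is no alarm, and neither the probe budget nor the detour budget is exhausted.
- At most $LB$ pulls are irregular, and at most $T/8$ pulls are of arms other than $i$.
- $N_{k,m}(t_{j-1})\ge6t_j$ for all $k\in\mathcal A$ and $1\le j\le J$.
- If $J\ge1$ and $K\ge3$, the event of Lemma 7(c) occurs.

Fix such a realization.

*Step 2: extracting a sequence of lessons.* For $1\le j\le J$, we have $LB\le t_j$. So for each $k\in\mathcal A$ we can mark $t_j$ regular pulls of $k$ in the interval $(t_j,t_{j-1}]$. At level $j=1$, mark them among the first $3t_1$ pulls for arm $i$, and among pulls $3t_1+1,\dots,6t_1$ for the other arms.

At each level, scan forward in time until some arm has collected $\lfloor t_j/K\rfloor$ marks. Call these marks a *run*, remove that arm, reset the counts and continue. A remaining arm loses fewer than $\lfloor t_j/K\rfloor$ marks per stage. Thus every arm of $\mathcal A$ gets a run, and the runs occupy disjoint time intervals.

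Concatenate the levels in the time order $J,\dots,1$. If two adjacent levels meet in runs of the same arm, delete the earlier run.

For $K\ge3$, the event of Lemma 7(c) places all level-1 marks of $i$ before those of the other arm in $\{2,3\}$. So the last run does not belong to $i$. For $K=2$, delete the last run if it belongs to $i$.

The resulting sequence has at least $\kappa'$ runs at level 1 and at least $|\mathcal A|-1$ at each other level. Consecutive runs have different arms, and the last arm is not $i$.

*Step 3: the allowance compounds.* Suppose a level-$j$ run of arm $k$ starts with $\min\{W_k,B\}=w$. By (11), it increases every other $W_a$ by at least
$$\lfloor t_j/K\rfloor\,gw/B\ \ge\ x_jw.$$
All $W_a$ start at $\rho_0$ and never decrease. Induction along the runs, together with (2), gives $W_i(t)\ge D$ for all $t>t_0$. If $J=0$, this holds trivially because $D=\rho_0$.

After time $t_0$, there are at least $T/2-T/8-LB\ge T/4$ regular pulls of $i$. Each of these rounds has leader $i\ne1$, $W_i\ge D$ and $\varepsilon_t\ge gD/B$, so each carries a detour. The total detour mass is at least $TgD/(32B)$, which is at least $D/8$ because $B\le T/L^2$. This exhausts the detour budget, a contradiction. ∎

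### F. Proof of Corollary 3

By Theorem 2, it suffices to show that $\Gamma(r_*)=r_*$. Take $r=r_*$.

If $T^2/M\le\rho^3$, then $r=\rho$ and $n_1\le\rho$, so $\Gamma(r)=\rho$.

Otherwise, take $B=r$. The definition of $r_*$ gives $\rho x_1^\kappa=r$. Also $n_2=x_1^2/M\le r^2/\rho^2\le r$, so $P=x_1$. Thus (1) holds, with equality in the condition whose right side is $B$. That condition fails for every smaller $B$. ∎

### G. Proof of Proposition 4

Use the Case I instances with the Gaussian prior, and draw $m$ uniformly from $[H]$. By Lemma 7(a), (b) and Hoeffding's inequality, the following hold with probability $1-o(1)$:

- Arm 1 has at least $6t_1$ pulls by time $t_0$.
- All but at most $T/8$ pulls are of arm $i$.
- Every true sample mean based on at least $t_1\ge L^2$ pulls is within $g/2$ of its expectation.

UCB1 maximizes the displayed sample mean plus $\sqrt{2\log t/N_{k,m}(t-1)}$. The last pull of $i$ occurs after $t_0$, when $i$ already has at least $T/2$ pulls. At that time, the displayed mean of $i$ is at least that of arm 1 minus $\sqrt{4L/T}$. The true sample mean of arm 1, however, exceeds that of $i$ by at least $2g$.

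The server has therefore moved one of these two means by at least $g/2$, at a cost of at least $gt_1/2$. Averaged over the prior,
$$C_F\ge(1-o(1))\,HgLn_1/2\ge Mn_1.\qquad∎$$
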